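\documentclass[twoside,12pt]{article}

\usepackage{times,amsmath,amssymb,amsthm,cite}

\newcommand{\subj}[1]{\par\noindent{\bf AMS Subject Classifications: }#1.}
\newcommand{\keyw}[1]{\par\noindent{\bf Keywords: }#1.}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Sob}{\mathrm{W}}
\newcommand{\Leb}{\mathrm{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\overline}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

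\begin{document}

\title{\Large\bf The Classical Limit of Variational Problems with
Classical and Caputo Derivatives Is a Minimization over Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the $\Gamma$-limit, as $\alpha\to1$, of functionals whose
Lagrangian contains both the classical derivative and the Caputo derivative
of order $\alpha$. No convexity is assumed. The limit is in general not the
classical problem: the two derivatives are replaced by the terminal value
and the time average of a martingale, over which one minimizes. For scalar
problems we give an explicit formula and a necessary and sufficient
condition for the classical problem to be recovered. For systems, an
unbounded number of scales can be needed. The $\Gamma$-limit is also
obtained for multiple integrals with the Riesz fractional gradient.
\end{abstract}

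\subj{26A33; 49J45; 49J05; 60G42}

\keyw{fractional calculus; calculus of variations; $\Gamma$-convergence;
Young measures; martingales}

% ---------------------------------

\section{Introduction}

Lagrangians in which a fractional derivative stands next to the ordinary
velocity go back to Riewe's work on friction \cite{Riewe}. Optimality
conditions for such mixed problems can be found in \cite{OMT}. Bourdin,
Odzijewicz and Torres \cite{BOT} proved the existence of minimizers of
\begin{equation}
\label{eq:intro}
\LL_\alpha(u)=\int_a^b L(u,I^\alpha u,\dot u,D^\alpha u,t)\,dt,
\qquad 0<\alpha<1,
\end{equation}
where $I^\alpha$ is the Riemann--Liouville integral, $D^\alpha$ is the
Caputo derivative, and $L$ is jointly convex in its first four arguments.
For a fixed order, a standard compactness argument shows that convexity in
$\dot u$ alone is enough.

A basic expectation in this subject is that the fractional theory turns
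into the classical one when $\alpha\to1$. For a fixed function this is true,
since $D^\alpha u\to\dot u$. For minimization problems the appropriate
statement is $\Gamma$-convergence. It is known for Gagliardo seminorms
\cite{BBM,Ponce} and for integrands in which the fractional gradient is the
only derivative present: see Bellido, Cueto and Mora-Corral \cite{BCM} for
the polyconvex case, and Cueto, Kreisbeck and Sch\"onberger \cite{CKS} for
the quasiconvex case. In these results the limit is the expected classical
functional. As far as we know, the limit of the mixed problem
\eqref{eq:intro} has not been determined.

We determine it here, for a class of Lagrangians that includes all those
satisfying the growth and coercivity bounds of \cite{BOT}. The expectation
above turns out to be false, even for a polynomial Lagrangian that is
strictly convex in $\dot u$, strictly convex in $D^\alpha u$, and strictly
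convex when $\alpha=1$. Write $W(\xi,\eta)$ for the Lagrangian as a function
of $\xi=\dot u$ and $\eta=D^\alpha u$. The Lagrangian of the limit problem is
\begin{equation}
\label{eq:mart}
\ov W(F)=\inf\Big\{\EE\,W\Big(M_1,\int_0^1M_\tau\,d\tau\Big):\
M\text{ a martingale},\ \EE M_1=F\Big\}.
\end{equation}
The reason is that $D^\alpha$ multiplies an oscillation of $\dot u$ of
wavelength $r$ by approximately $r^{1-\alpha}$. This factor runs through the
whole of $(0,1)$, however close $\alpha$ is to $1$. The martingale $M_\tau$
is the average of $\dot u$ at the scale $r=(1-\tau)^{1/(1-\alpha)}$.

For scalar $u$ we solve \eqref{eq:mart}. It follows that the limit Lagrangian
is the classical one, $W(F,F)$, exactly when the Weierstrass inequality holds
at each point $(F,F)$ in all the directions $(1,\theta)$, $0\le\theta\le1$.
This is the part of the convexity hypothesis of \cite{BOT} that consistency
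with the classical theory requires. For systems we show that
\eqref{eq:mart} cannot be reduced to martingales with a bounded number of
jump times. The convergence theorem is proved for vector-valued functions of
any number of variables, where \eqref{eq:mart} becomes an iterated
quasiconvex envelope.

Several ingredients have antecedents. That fractional kernels of order near
$1$ spread their mass over logarithmic scales is central to the recent
homogenization results \cite{BMS,FS} for Gagliardo-type energies. There one
scale is imposed by periodic coefficients; here all the scales are selected
by minimization. The comparison of Fourier multipliers with martingale
transforms goes back to Stein \cite{Stein} and Bourgain \cite{Bourgain}.
Iterated cell problems are familiar from reiterated homogenization
\cite{BL}, and our lower bound is a Jensen inequality in the spirit of
Kinderlehrer and Pedregal \cite{KP}. Optimization over time averages of
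martingales also occurs in the robust pricing of Asian options
\cite{CK,Stebegg}.

Section~\ref{sec:prel} sets up the operators and the tools. The
$\Gamma$-limit is computed in Section~\ref{ssec:gamma}. Section~\ref{ssec:scalar}
treats scalar problems and Section~\ref{ssec:systems} treats systems. In
Section~\ref{ssec:osc} we show that an energy below the classical infimum
forces exponentially strong oscillation. Section~\ref{sec:ex} contains an
example.

% ---------------------------------

\section{Preliminaries}
\label{sec:prel}

Let $\Omega\subset\R^n$ be a bounded Lipschitz domain, with $\Omega=(a,b)$
if $n=1$. Let $1<p<\infty$, $\Sob^{1,p}=\Sob^{1,p}(\Omega;\R^d)$ and
$\M=\R^{d\times n}$. The norm of $\Leb^r$ is $\|\cdot\|_r$, and we always
write $\eps=1-\alpha$.

Fix a bounded probability density $\kappa$ on the unit sphere of $\R^n$ and
constants $c_\alpha>0$ with $c_\alpha\to1$ as $\alpha\to1$. Define
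\[
D^\alpha u(x)=\int_\Omega K_\alpha(x-y)\nabla u(y)\,dy,\qquad
K_\alpha(z)=c_\alpha\,\eps\,\kappa(z/|z|)\,|z|^{\eps-n}.
\]
For $n=1$, $\kappa(1)=1$, $\kappa(-1)=0$ and $c_\alpha=1/\Gamma(1+\eps)$,
this is the left Caputo derivative. For constant $\kappa$ and a suitable
$c_\alpha$, $K_\alpha$ is the Riesz kernel, and $D^\alpha u$ is the Riesz
fractional gradient when $u\in\Sob_0^{1,p}$ is extended by zero.

The mass of $K_\alpha$ in the ball of radius $R$ is $c_\alpha R^\eps$, which
tends to $1$ for every $R>0$. Hence, for $\alpha$ near $1$,
\begin{equation}
\label{eq:bounded}
\|D^\alpha u\|_r\le2\|\nabla u\|_r\quad(1\le r\le\infty),
\qquad \lim_{\alpha\to1}\|D^\alpha u-\nabla u\|_p=0 .
\end{equation}
We put $D^1=\nabla$. The lower order arguments are collected in
$S_\alpha u$. If $n\ge2$, then $S_\alpha u=u$. If $n=1$, then
\[
S_\alpha u=(u,I^\alpha u),\qquad
I^\alpha u(t)=\frac1{\Gamma(\alpha)}\int_a^t(t-y)^{\alpha-1}u(y)\,dy .
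\]
If $u_k\wto u$ in $\Sob^{1,p}$ and $\alpha_k\to\alpha\in(0,1]$, then
$S_{\alpha_k}u_k\to S_\alpha u$ in $\Leb^p$, and uniformly when $n=1$.

For $j\in\Z$, let $P_j$ be the operator of averaging over the dyadic cubes of
side $2^{-j}$, called cubes of generation $j$. For $0<\theta<1$ define
$r(\theta)$ and the integer $j(\theta)\ge0$, both depending on $\eps$, by
\[
r(\theta)=\theta^{1/\eps},\qquad 2^{-j(\theta)-1}<r(\theta)\le2^{-j(\theta)}.
\]
Since $j(\theta)\ge j$ if and only if $\theta\le2^{-j\eps}$, we have
\begin{equation}
\label{eq:T}
T_\eps:=\int_0^1P_{j(\theta)}\,d\theta
=P_0+\sum_{j\ge1}2^{-j\eps}(P_j-P_{j-1}).
\end{equation}
For a function $\mu$ on $\R^n$ we set $\mu_r=r^{-n}\mu(\cdot/r)$. We fix a
smooth probability density $\rho$ supported in the unit ball.

A family of functions supported in a common bounded set is
\emph{$p$-equi-integrable} if for every $\delta>0$ there is $A$ such that
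each member has the form $f'+f''$ with $\|f'\|_\infty\le A$ and
$\|f''\|_p\le\delta$. The property persists if we add to the family its
images under the $P_j$, $j\ge0$, and under convolution with the $\rho_r$,
$r\le1$, and then all convex combinations. A function $V$ has
\emph{$p$-growth} if $|V(z)|\le C(1+|z|^p)$. We use the following standard
facts.

\begin{proposition}[see \cite{FMP,Muller}]
\label{prop:tools}
\begin{itemize}
\item[(a)] A bounded sequence $(z_k)$ in $\Leb^p(\Omega)$ has a subsequence
generating a Young measure $(\nu_x)$. This measure is unchanged by
perturbations that tend to $0$ in measure. If $y_k\to y$ in measure, $H$ is
continuous, and the negative parts of $H(y_k,z_k,x)$ are equi-integrable,
then
\[
\liminf_k\int_\Omega H(y_k,z_k,x)\,dx\ge
\int_\Omega\langle\nu_x,H(y(x),\cdot,x)\rangle\,dx .
\]
If the functions $H(y_k,z_k,x)$ are equi-integrable, the integrals converge
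to the right-hand side.
\item[(b)] If $v_k\wto0$ in $\Sob^{1,p}$, then along a subsequence there are
$w_k\wto0$ in $\Sob_0^{1,p}$ such that $(\nabla w_k)$ is $p$-equi-integrable
and $\|\nabla w_k-\nabla v_k\|_1\to0$.
\item[(c)] If $V$ is continuous with $p$-growth and $U$ is bounded, then
$z\mapsto\int_UV(z)\,dx$ is uniformly continuous for the $\Leb^1$ norm on
every $p$-equi-integrable family.
\end{itemize}
\end{proposition}

Part (b) is \cite[Lemma~1.2]{FMP} followed by a cut-off near $\partial\Omega$.
Part (c) follows from the uniform continuity of $V$ on bounded sets.

% ---------------------------------

\section{Main Results}
\label{sec:main}

For $0<\alpha\le1$ we consider
\[
\LL_\alpha(u)=\int_\Omega L(S_\alpha u,\nabla u,D^\alpha u,x)\,dx,
\qquad m_\alpha=\inf_{u\in E}\LL_\alpha(u).
\]
The Lagrangian $L(s,\xi,\eta,x)$ is continuous, with $x\in\ov\Omega$. We
assume that, for some $c,C>0$ and $1\le q<p$,
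\begin{equation}
\label{eq:growth}
c|\xi|^p-C(1+|s|^q+|\eta|^q)\le L(s,\xi,\eta,x)\le C(1+|s|^p+|\xi|^p+|\eta|^p).
\end{equation}
If $n=1$, the constant in the upper bound may be any continuous function of
$s$. The set $E\subset\Sob^{1,p}$ is nonempty and weakly closed,
$E+\Sob_0^{1,p}\subset E$, and $\|u\|_p\le C(1+\|\nabla u\|_p)$ on $E$.
Dirichlet conditions and the condition $u(a)=u_0$ are examples. By Young's
inequality, the hypotheses of \cite[Propositions~3.5 and~3.7]{BOT} imply
\eqref{eq:growth}. We have, uniformly for $\alpha$ near $1$,
\begin{equation}
\label{eq:coercive}
\LL_\alpha(u)\ge c\|\nabla u\|_p^p-C'\big(1+\|u\|_{\Sob^{1,p}}^q\big).
\end{equation}

For $\alpha<1$ the operator $D^\alpha:\Sob^{1,p}\to\Leb^p$ is compact, because
$K_\alpha$ is locally integrable. So \eqref{eq:coercive},
Proposition~\ref{prop:tools}(a) and Jensen's inequality show that $m_\alpha$
is attained if $L$ is convex in $\xi$. Even this convexity is not assumed
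below.

% ---------------------------------

\subsection{A $\Gamma$-convergence Theorem}
\label{ssec:gamma}

Let $Q=(0,1)^n$. Let $\TT$ be the set of continuous maps
$\varphi:\ov Q\to\R^d$ that vanish on $\partial Q$ and are affine on each
simplex of some finite triangulation. It is dense in $\Sob_0^{1,p}(Q;\R^d)$.

\begin{definition}
A \emph{cascade} of length $N$ consists of deterministic weights
$1\ge\theta_1\ge\dots\ge\theta_N\ge0$ and finitely valued random matrices
$\Delta_1,\dots,\Delta_N\in\M$ with the following property. Given any value
of $(\Delta_1,\dots,\Delta_{i-1})$ of positive probability, the conditional
law of $\Delta_i$ is the law of $\nabla\varphi$ on $Q$ for some
$\varphi\in\TT$. We put
\[
X_i=\sum_{l\le i}\Delta_l,\qquad Y_i=\sum_{l\le i}\theta_l\Delta_l,
\qquad (X,Y)=(X_N,Y_N).
\]
The cascade is \emph{strict} if $1>\theta_1>\dots>\theta_N>0$.
\end{definition}

\begin{definition}
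The \emph{envelope} of a continuous function $W:\M\times\M\to\R$ is
\[
\ov W(F)=\inf\EE\,W(F+X,F+Y),\qquad F\in\M,
\]
the infimum being taken over all cascades. We denote by $\ov L(s,\cdot,x)$
the envelope of $L(s,\cdot,\cdot,x)$, and set
\[
\ov\LL(u)=\int_\Omega\ov L(S_1u,\nabla u,x)\,dx .
\]
\end{definition}

By continuity, strict cascades give the same infimum. Optimizing the
increments from the last to the first, we get
\begin{equation}
\label{eq:iterated}
\begin{gathered}
\ov W(F)=\inf_{N,\ 1\ge\theta_1\ge\dots\ge\theta_N\ge0}
(R_{\theta_1}\cdots R_{\theta_N}W)(F,F),\\
R_\theta V(\xi,\eta):=\inf_{\varphi\in\TT}\int_Q
V(\xi+\nabla\varphi,\eta+\theta\nabla\varphi)\,dx .
\end{gathered}
\end{equation}
Thus $\ov W$ arises from successive quasiconvexifications, in a prescribed
order.

The sequence $(X_i)$ is a martingale, and $Y$ is a convex combination of
$X_0=0,X_1,\dots,X_N$ with deterministic coefficients. Hence
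$\EE|F+Y|^q\le\EE|F+X|^q$, and \eqref{eq:growth} gives
\[
\tfrac c2|F|^p-C'(1+|s|^q)\le\ov L(s,F,x)\le L(s,F,F,x).
\]
As an infimum of continuous functions, $\ov L$ is upper semicontinuous. So
$\ov\LL$ is well defined and finite.

\begin{proposition}
\label{prop:mart}
Let $n=1$ and let $W$ be continuous with $p$-growth. Then \eqref{eq:mart}
holds, with $(M_\tau)_{0\le\tau\le1}$ ranging over the right-continuous
$\R^d$-valued martingales such that $\EE|M_1|^p<\infty$ and $\EE M_1=F$.
\end{proposition}

\begin{proof}
For $n=1$ the laws of $\dot\varphi$, $\varphi\in\TT$, are all the finitely
supported laws of mean zero. So the increments of a cascade are arbitrary
finitely valued martingale differences. A cascade defines the martingale
$M_\tau=F+\sum_{\theta_i\ge1-\tau}\Delta_i$, with terminal value $F+X$ and
time average $F+Y$.

Conversely, let $M$ be given. By right continuity and Doob's inequality,
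$N^{-1}\sum_{i=1}^NM_{i/N}\to\int_0^1M_\tau\,d\tau$ in $\Leb^p$. Conditioning
on nested finite subalgebras approximates $(M_{i/N})_{1\le i\le N}$ in
$\Leb^p$ by finitely valued martingales. Their increments, starting from
$F$, form cascades with weights $(N+1-i)/N$. The expectations of $W$ converge
because $W$ has $p$-growth.
\end{proof}

\begin{theorem}[The limit $\alpha\to1$]
\label{thm:main}
Let $\alpha_k<1$ and $\alpha_k\to1$.
\begin{itemize}
\item[(i)] If $u_k\wto u$ in $\Sob^{1,p}$, then
$\liminf_k\LL_{\alpha_k}(u_k)\ge\ov\LL(u)$.
\item[(ii)] For every $u\in\Sob^{1,p}$ there are $u_k\in u+\Sob_0^{1,p}$ such
that $u_k\wto u$ and $\LL_{\alpha_k}(u_k)\to\ov\LL(u)$.
\item[(iii)] $\ov\LL$ attains its minimum on $E$, and
$m_{\alpha_k}\to\min_E\ov\LL$. If $u_k\in E$ and
$\LL_{\alpha_k}(u_k)-m_{\alpha_k}\to0$, then $(u_k)$ is bounded in
$\Sob^{1,p}$ and its weak limit points minimize $\ov\LL$ on $E$.
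\end{itemize}
\end{theorem}

The proof uses three lemmas. The first replaces the fractional derivative by
the martingale transform \eqref{eq:T} of the gradient, uniformly on bounded
sets.

\begin{lemma}
\label{lem:compare}
Let $\mu$ be a compactly supported probability density. Let $(f_\eps)$ be
bounded in $\Leb^p(\R^n)$ and supported in a fixed bounded set. Then
\begin{equation}
\label{eq:compare}
\lim_{\eps\to0}\int_0^1
\|\mu_{r(\theta)}*f_\eps-P_{j(\theta)}f_\eps\|_1\,d\theta=0 .
\end{equation}
If $(u_\alpha)$ is bounded in $\Sob^{1,p}$ and
$f_\eps=\mathbf 1_\Omega\nabla u_\alpha$, then, in $\Leb^1(\Omega)$,
\begin{equation}
\label{eq:compare2}
D^\alpha u_\alpha=T_\eps f_\eps+o(1)
=\int_0^1\rho_{r(\theta)}*f_\eps\,d\theta+o(1).
\end{equation}
\end{lemma}

\begin{proof}
The part of $f=f_\eps$ where $|f|>A$ has $\Leb^1$ norm at most $CA^{1-p}$,
and the operators involved are contractions of $\Leb^1$. So we may assume
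that $(f_\eps)$ is bounded in $\Leb^2$. All supports stay bounded, so it is
enough to prove \eqref{eq:compare} with the $\Leb^2$ norm.

Fix $l\in\N$, write $r=r(\theta)$ and $j=j(\theta)$, and split
\[
f=g+(P_{j+l}-P_{j-l})f+h,\qquad g=P_{j-l}f,\quad h=f-P_{j+l}f .
\]
The function $g$ is constant on cubes of side $2^{l-j}$. Therefore $P_jg=g$
and $\|g(\cdot-z)-g\|_2^2\le C2^{j-l}|z|\,\|g\|_2^2$, which gives
$\|\mu_r*g-P_jg\|_2\le C2^{-l/2}\|f\|_2$.

Next, $P_jh=0$. The adjoint of the map $f\mapsto\mu_r*h$ is
$v\mapsto(\mathrm{Id}-P_{j+l})(\check\mu_r*v)$, where $\check\mu(z)=\mu(-z)$.
By Jensen's inequality,
\[
\|v-P_iv\|_2\le2^{n/2}\sup_{|z|_\infty\le2^{-i}}\|v(\cdot+z)-v\|_2 .
\]
Hence $\|\mu_r*h\|_2\le\omega_l\|f\|_2$, where
$\omega_l=2^{n/2}\sup_{|z|_\infty\le2^{1-l}}\|\mu(\cdot+z)-\mu\|_1$ tends to
$0$ as $l\to\infty$.

Finally, each set $\{\theta:j(\theta)=j\}$ has length at most $\eps$. By the
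orthogonality of martingale differences,
\[
\int_0^1\|(P_{j(\theta)+l}-P_{j(\theta)-l})f\|_2^2\,d\theta\le2l\eps\|f\|_2^2 .
\]
Altogether,
\[
\int_0^1\|\mu_{r(\theta)}*f-P_{j(\theta)}f\|_2\,d\theta
\le\big(C2^{-l/2}+\omega_l+2\sqrt{2l\eps}\big)\|f\|_2 .
\]
Letting $\eps\to0$ and then $l\to\infty$ proves \eqref{eq:compare}.

For $\mu(z)=n\kappa(z/|z|)\mathbf 1_{\{|z|<1\}}$, the substitution
$\theta=r^\eps$ gives
\[
\int_0^1\mu_{r(\theta)}(z)\,d\theta
=\frac{n\eps}{n-\eps}\,\kappa(z/|z|)\,(|z|^{\eps-n}-1)_+ .
\]
The difference between this kernel and $K_\alpha$ tends to $0$ in $\Leb^1$ of
every ball. So \eqref{eq:compare}, applied to this $\mu$ and to $\rho$, gives
\eqref{eq:compare2}.
\end{proof}

The second lemma says that no sequence does better than a cascade.

\begin{lemma}
\label{lem:jensen}
Let $\alpha_k\to1$ and $u_k\wto u$ in $\Sob^{1,p}$. Suppose that
$(\nabla u_k,D^{\alpha_k}u_k)$ generates the Young measure $(\nu_x)$. Then
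there is a null set outside which
\begin{equation}
\label{eq:jensen}
\langle\nu_x,W\rangle\ge\ov W(\nabla u(x))
\quad\text{for all continuous $W$ with $p$-growth.}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: test integrands.} Let $\VV$ be the class of functions $V$ on
$\M\times\M$ such that, for some $c,C>0$,
\[
V(z)\ge c|z|^p-C,\qquad |V(z)-V(z')|\le C(1+|z|+|z'|)^{p-1}|z-z'| .
\]
Each $R_\theta$ maps $\VV$ into $\VV$. Indeed, the lower bound is preserved by
Jensen's inequality. The infimum defining $R_\theta V(z)$ may be restricted to
$\|\nabla\varphi\|_p\le C'(1+|z|)$, and using the same $\varphi$ at $z'$ gives
the Lipschitz bound by H\"older's inequality.

Consider the countable subfamily of $\VV$ formed by the functions
$A(1+|z|^p)+\psi(z)$. Here $A\in\N$, and $\psi$ ranges over a countable set of
compactly supported Lipschitz functions that is uniformly dense in $C_c$.
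Every $W$ in \eqref{eq:jensen} is a decreasing limit of functions
$A(1+|z|^p)+\psi$ with $\psi\in C_c$. For a.e.\ $x$ the measure $\nu_x$ has a
finite $p$-th moment, and then the inequality in \eqref{eq:jensen} passes to
uniform limits and to decreasing limits. By Lebesgue's differentiation
theorem, it therefore suffices to prove that
\begin{equation}
\label{eq:goal}
\int_U\langle\nu_x,V\rangle\,dx\ge\int_U\ov V(\nabla u)\,dx
\end{equation}
for each $V\in\VV$ and each dyadic cube $U\subset\Omega$.

Apply Proposition~\ref{prop:tools}(b) to $u_k-u$ and extend the resulting
$w_k$ by zero. Put $f_k=\nabla w_k$ and $G=\mathbf 1_\Omega\nabla u$. By
\eqref{eq:bounded} and \eqref{eq:compare2}, the $p$-equi-integrable sequence
$(G+f_k,G+T_{\eps_k}f_k)$ also generates $(\nu_x)$ on $\Omega$. Thus
\begin{equation}
\label{eq:step1}
\int_U\langle\nu_x,V\rangle\,dx=\lim_k\int_UV(G+f_k,G+T_{\eps_k}f_k)\,dx .
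\end{equation}

\emph{Step 2: choice of scales.} Apply \eqref{eq:compare} to each of the
densities $\rho_{1/l}$, $l\ge1$. Along a diagonal subsequence, for a.e.\
$\theta\in(0,1)$,
\begin{equation}
\label{eq:good}
\lim_k\|\rho_{r(\theta)/l}*f_k-P_{j(\theta)}f_k\|_1=0
\quad\text{for every }l\ge1 .
\end{equation}
Fix $N$. Choose $\tau\in(0,1)$ such that \eqref{eq:good} holds at all the
points $\tau_i=(N-i+\tau)/N$, $1\le i\le N$. The integers $j_i=j(\tau_i)$ are
nondecreasing in $i$ and tend to infinity with $k$. Since $\|w_k\|_p\to0$, we
can also choose $j_0\le j_1$ with $j_0\to\infty$ and $2^{j_0}\|w_k\|_p\to0$.
Omitting the index $k$, set
\[
\xi_0=0,\qquad \xi_i=P_{j_i}f_k\quad(1\le i\le N),\qquad \xi_{N+1}=f_k,
\]
and, with $\eta_0=0$,
\[
\theta_i=\frac{N+1-i}N,\qquad
\eta_i=\sum_{l=1}^i\theta_l(\xi_l-\xi_{l-1})\qquad(1\le i\le N+1).
\]
Then $\eta_{N+1}=N^{-1}\sum_{i=1}^NP_{j_i}f_k$. The operator
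$N^{-1}\sum_iP_{j_i}$ has the form \eqref{eq:T}, with $2^{-j\eps}$ replaced by
$N^{-1}\#\{i:\tau_i\le2^{-j\eps}\}$. These two numbers differ by at most
$1/N$, so the two operators differ by at most $1/N$ in $\Leb^2$ operator
norm. Truncating $f_k$ as in Lemma~\ref{lem:compare}, we find that
$\sup_k\|T_{\eps_k}f_k-\eta_{N+1}\|_1\to0$ as $N\to\infty$. All these
functions lie in one $p$-equi-integrable family, independent of $N$. By
\eqref{eq:step1} and Proposition~\ref{prop:tools}(c), there are
$\delta_N\to0$ such that
\begin{equation}
\label{eq:step2}
\int_U\langle\nu_x,V\rangle\,dx\ge
\liminf_k\int_UV(G+\xi_{N+1},G+\eta_{N+1})\,dx-\delta_N .
\end{equation}

\emph{Step 3: the increments are almost gradients.} Put $v_0=0$,
$v_{N+1}=w_k$ and $v_i=\rho_{r(\tau_i)/l_k}*w_k$ for $1\le i\le N$. If
$l_k\to\infty$ slowly enough, \eqref{eq:good} gives
$\|\nabla v_i-\xi_i\|_1\to0$ for all $i$. For $1\le i\le N$ we also have
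$\|v_i-w_k\|_p\le2^{-j_i}l_k^{-1}\|f_k\|_p$. Together with the choice of
$j_0$, this yields
\[
2^{j_{i-1}}\|v_i-v_{i-1}\|_p\to0,\qquad 1\le i\le N+1 .
\]
Fix such an $i$ and write $j=j_{i-1}$. By the last display there are
Lipschitz functions $0\le\chi_k\le1$ that vanish on the boundaries of the
cubes of generation $j$, equal $1$ outside a fraction $o(1)$ of each cube,
and satisfy $\|\nabla\chi_k\|_\infty\|v_i-v_{i-1}\|_p\to0$. The maps
$\varphi_k=\chi_k(v_i-v_{i-1})$ then have $p$-equi-integrable gradients, and
\begin{equation}
\label{eq:almost}
\|\nabla\varphi_k-(\xi_i-\xi_{i-1})\|_1\to0 .
\end{equation}

\emph{Step 4: removal of the scales.} Define $V_{N+1}=V$ and
$V_{i-1}=R_{\theta_i}V_i$. All these functions belong to $\VV$. With $i$ and
$j$ as in Step~3, the functions $\xi'=P_jG+\xi_{i-1}$ and
$\eta'=P_jG+\eta_{i-1}$ are constant on each cube of generation $j$, and
$\varphi_k$ has zero trace on its boundary. For large $k$, $U$ is a union of
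such cubes. By scaling and the density of $\TT$,
\[
\int_UV_i(\xi'+\nabla\varphi_k,\eta'+\theta_i\nabla\varphi_k)\,dx
\ge\int_UV_{i-1}(\xi',\eta')\,dx .
\]
Now use \eqref{eq:almost}, the convergence $P_jG\to G$ in $\Leb^p$, and
Proposition~\ref{prop:tools}(c). We obtain
\[
\int_UV_i(G+\xi_i,G+\eta_i)\,dx\ge
\int_UV_{i-1}(G+\xi_{i-1},G+\eta_{i-1})\,dx-o(1).
\]
Chain these inequalities for $i=N+1,\dots,1$. By \eqref{eq:iterated},
$V_0(G,G)\ge\ov V(G)$. So \eqref{eq:step2} gives \eqref{eq:goal} up to the
error $\delta_N$, and we let $N\to\infty$.
\end{proof}

The third lemma realizes every strict cascade.

\begin{lemma}
\label{lem:realize}
Let $U\subset\Omega$ be an open cube, and fix a strict cascade. There are
uniformly Lipschitz maps $\psi_\alpha$, vanishing outside $U$ and tending
uniformly to $0$ as $\alpha\to1$, such that
$(\nabla\psi_\alpha,D^\alpha\psi_\alpha)$ generates the law of $(X,Y)$ on $U$
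and the Dirac mass at $0$ on $\Omega\setminus U$.
\end{lemma}

\begin{proof}
For each value $h$ of $(\Delta_1,\dots,\Delta_{i-1})$ of positive
probability, fix a map $\varphi^h\in\TT$ realizing the conditional law of
$\Delta_i$, together with its triangulation. There are finitely many such
maps. Let $r_i=r(\theta_i)$. By strictness, $r_1\to0$ and
$r_i/r_{i-1}\to0$.

We define families of cubes $\CC_i$ and maps $\psi^i$ inductively. Let
$\CC_1$ consist of the cubes of the grid $r_1\Z^n$ contained in $U$. For
$i\ge2$, let $\CC_i$ consist of the cubes of the grid $r_i\Z^n$ contained in
a simplex of the triangulation used for $\psi^{i-1}$ on a cube of
$\CC_{i-1}$. On a cube $y+r_iQ$ of $\CC_i$, the list
$(\nabla\psi^1,\dots,\nabla\psi^{i-1})$ has a constant value $h$, which is
empty if $i=1$. There we set $\psi^i(x)=r_i\varphi^h((x-y)/r_i)$. Outside
these cubes we set $\psi^i=0$.

The cubes of $\CC_i$ fill each simplex of the previous level up to a
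fraction $O(r_i/r_{i-1})$. Hence the law of
$(\nabla\psi^1,\dots,\nabla\psi^N)$ on a cube of $\CC_1$ tends to the law of
$(\Delta_1,\dots,\Delta_N)$, uniformly over these cubes. As the cubes of
$\CC_1$ shrink and fill $U$, this law is the Young measure generated on $U$.

We have $\|\psi^i\|_\infty\le Cr_i$ and $\|\nabla\psi^i\|_\infty\le C$, and the
total variation of $\nabla\psi^i$ is at most $C/r_i$. Consequently
\[
\|\rho_r*\nabla\psi^i-\nabla\psi^i\|_1\le Cr/r_i,\qquad
\|\rho_r*\nabla\psi^i\|_1\le Cr_i/r .
\]
For $r=r(\theta)$, the first bound tends to $0$ if $\theta<\theta_i$, and the
second if $\theta>\theta_i$. By \eqref{eq:compare2} and dominated
convergence, $D^\alpha\psi^i-\theta_i\nabla\psi^i\to0$ in $\Leb^1(\Omega)$.
So $\psi_\alpha=\sum_i\psi^i$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Pass to a subsequence that realizes the lower limit and along which
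$(\nabla u_k,D^{\alpha_k}u_k)$ generates a Young measure. The negative parts
of the integrands are equi-integrable, because $q<p$. Apply
Proposition~\ref{prop:tools}(a), and then Lemma~\ref{lem:jensen} with
$W=L(S_1u(x),\cdot,\cdot,x)$.

(ii) The function $\ov L$ is the infimum, over strict cascades, of the
continuous functions $(s,F,x)\mapsto\EE L(s,F+X,F+Y,x)$. By Lindel\"of's
theorem, a countable family of cascades $(X^l,Y^l)$ gives the same infimum.
The functions
\[
h_l(x)=\EE L\big(S_1u(x),\nabla u(x)+X^l,\nabla u(x)+Y^l,x\big)
\]
are integrable. Given $\delta>0$, monotone convergence provides $J$ with
$\int_\Omega\min_{l\le J}h_l\le\ov\LL(u)+\delta$. Partition $\Omega$ according
to the first index at which this minimum is attained, and approximate the
parts in measure by finite unions of cubes. We obtain finitely many disjoint
open cubes $U_i\subset\Omega$ and indices $l_i$ such that
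\begin{equation}
\label{eq:cubes}
\sum_i\int_{U_i}h_{l_i}\,dx+
\int_{\Omega\setminus\bigcup_iU_i}L(S_1u,\nabla u,\nabla u,x)\,dx
\le\ov\LL(u)+2\delta .
\end{equation}
Let $u_k$ be the sum of $u$ and of the maps given by Lemma~\ref{lem:realize}
for these cubes and cascades, with $\alpha=\alpha_k$. By \eqref{eq:bounded}
and \eqref{eq:growth}, the integrands of $\LL_{\alpha_k}(u_k)$ are
equi-integrable. So $\LL_{\alpha_k}(u_k)$ converges to the left-hand side of
\eqref{eq:cubes}.

A diagonal argument in $\delta$ gives $u_k\in u+\Sob_0^{1,p}$ with
$\|u_k-u\|_\infty\to0$ and $\limsup_k\LL_{\alpha_k}(u_k)\le\ov\LL(u)$. By
\eqref{eq:coercive}, $u_k\wto u$ in $\Sob^{1,p}$, and (i) gives the
convergence of the energies.

(iii) By (ii), $\limsup_km_{\alpha_k}\le\inf_E\ov\LL$. A sequence as in the
statement is therefore bounded, by \eqref{eq:coercive} and the assumption on
$E$. If a subsequence converges weakly to $u$, then $u\in E$, and (i) gives
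$\ov\LL(u)\le\liminf m_{\alpha_k}$ along that subsequence. All the assertions
follow.
\end{proof}

If $W$ is jointly convex, as in \cite{BOT}, Jensen's inequality gives
$\ov W(F)=W(F,F)$. We now find the exact condition for this identity in the
scalar case.

% ---------------------------------

\subsection{Necessary and Sufficient Condition for a Scalar Problem to Have
the Classical Limit}
\label{ssec:scalar}

Let $n=d=1$, and let $W=L(s,\cdot,\cdot,x)$ for fixed $s$ and $x$. Define
\[
W^\flat(F)=\inf\big\{\lambda W(F+A,F+\theta A)+(1-\lambda)W(F+B,F+\theta B)\big\},
\]
where the infimum is over $\lambda,\theta\in[0,1]$ and $A,B\in\R$ with
$\lambda A+(1-\lambda)B=0$.

\begin{theorem}[The scalar envelope]
\label{thm:scalar}
\begin{itemize}
\item[(i)] $\ov W$ is the convex envelope of $W^\flat$.
\item[(ii)] An affine function $\ell$ satisfies $\ell\le\ov W$ if and only if
there is a nondecreasing function $g:\R\to\R$ such that
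\begin{equation}
\label{eq:certificate}
W(\xi,\eta)\ge\ell(\xi)+g(\eta)(\xi-\eta)\quad\text{for all }\xi,\eta\in\R .
\end{equation}
\item[(iii)] Let $W$ be of class $C^1$. Then $\ov W(F)=W(F,F)$ for all $F$ if
and only if
\begin{equation}
\label{eq:weierstrass}
W(F+v,F+\theta v)\ge W(F,F)+
\big(\partial_\xi W(F,F)+\theta\,\partial_\eta W(F,F)\big)v
\end{equation}
for all $F,v\in\R$ and $\theta\in[0,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly $\ov W\le W^\flat$. Since $\ov W$ is bounded below, the convex
envelope of $W^\flat$ is finite and is the supremum of the affine minorants
of $W^\flat$.

\emph{The inequality $\ell\le W^\flat$ implies \eqref{eq:certificate}.}
Subtracting $\ell(\xi)$ from $W$, we may assume that $\ell=0$. Let
$\eta_1\le\eta_2$ and $z_1<0<z_2$. The segment joining the points
$(\eta_i+z_i,\eta_i)$ has direction $(1,\theta)$ with $0\le\theta<1$. It meets
the diagonal at the barycenter of these points with weights proportional to
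$z_2$ and $-z_1$. So $W^\flat\ge0$ gives
\[
\frac{W(\eta_1+z_1,\eta_1)}{z_1}\le\frac{W(\eta_2+z_2,\eta_2)}{z_2}.
\]
It follows that
\[
g(\eta)=\sup\big\{W(\eta'+z,\eta')/z:\ \eta'\le\eta,\ z<0\big\}
\]
is finite and nondecreasing, and that $W(\eta+z,\eta)\ge g(\eta)z$ for both
signs of $z$. For $z=0$ we use $W(\eta,\eta)\ge W^\flat(\eta)\ge0$.

\emph{The inequality \eqref{eq:certificate} implies $\ell\le\ov W$.} Take a
strict cascade. Put $\gamma_0=0$ and $\gamma_i=1/\theta_i-1$, an increasing
sequence. Summation by parts gives
\[
X-Y=\sum_{i=1}^N\gamma_i(Y_i-Y_{i-1})
=\sum_{i=1}^N(\gamma_i-\gamma_{i-1})(Y-Y_{i-1}).
\]
Since $(Y_i)$ is a martingale and $g$ is nondecreasing,
\[
\EE\big[g(F+Y)(Y-Y_{i-1})\big]
=\EE\big[\big(g(F+Y)-g(F+Y_{i-1})\big)(Y-Y_{i-1})\big]\ge0 .
\]
Therefore
\begin{equation}
\label{eq:entropy}
\EE\big[g(F+Y)(X-Y)\big]\ge0,
\end{equation}
and \eqref{eq:certificate} gives $\EE W(F+X,F+Y)\ge\ell(F)$.

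This proves (ii), and shows that $\ov W$ is at least the convex envelope of
$W^\flat$. For the opposite inequality, write $F$ as a convex combination of
two distinct points $F_1,F_2$, and choose a competitor in the definition of
each $W^\flat(F_i)$. Take a first increment of weight $1$, leading from $F$ to
$F_1$ or $F_2$. Use the two competitors as second and third increments, in
decreasing order of their weights, each being zero on the other branch. The
energy of this cascade is the convex combination of the energies of the two
competitors. This proves (i).

Suppose that $\ov W(F)=W(F,F)$. Then $W^\flat(F)=W(F,F)$, so
$\phi(v)=W(F+v,F+\theta v)$ satisfies
\[
\lambda\phi(v)+(1-\lambda)\phi\big(-\lambda v/(1-\lambda)\big)\ge\phi(0),
\qquad 0\le\lambda<1 .
\]
Differentiation at $\lambda=0$ gives \eqref{eq:weierstrass}. Conversely,
\eqref{eq:weierstrass} gives $W^\flat(F)=W(F,F)$, and its case $\theta=1$
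shows that this function is convex. Now (iii) follows from (i).
\end{proof}

The summation by parts above is the one used to invert filtered operators in
discrete potential theory \cite{DMS}. Inequality \eqref{eq:entropy} is a
counterpart of the C\'ordoba--C\'ordoba convexity inequality for fractional
derivatives \cite{CC}. By (i) and (ii), it accounts for every lower bound on
$\ov W$ in the scalar case.

% ---------------------------------

\subsection{Systems Require an Unbounded Number of Scales}
\label{ssec:systems}

The proof of Theorem~\ref{thm:scalar} shows that cascades of length three
suffice for scalar problems. No such bound exists for two components.

\begin{proposition}
\label{prop:systems}
Let $n=1$ and $d=p=2$. There is a Lagrangian $W(\xi,\eta)\ge0$ satisfying
\eqref{eq:growth} such that $\ov W(0)=0$, while for every $N$ the infimum of
$\EE W(X,Y)$ over cascades of length $N$ is positive.
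\end{proposition}

\begin{proof}
Toss a fair coin at times $j=0,1,\dots$, and let $J$ be the time of the first
head. Put $e_j=(2^{-j},4^{-j})$. Let the increment at time $j$ be $-e_j$,
$e_j$ or $0$ according as $j<J$, $j=J$ or $j>J$, and give it the weight
$2^{-j}$. These increments are martingale differences. Let $\xi_j$ and
$\eta_j$ be their sum and their weighted sum on the event $J=j$. The points
$z_j=(\xi_j,\eta_j)$ converge to a point $z_\infty$, so
$\Sigma=\{z_j:0\le j\le\infty\}$ is compact. Let $W=\dist(\cdot,\Sigma)^2$.
Keeping only the first $N$ increments gives a cascade of energy $O(2^{-N})$.
Hence $\ov W(0)=0$.

We claim that no two distinct points of $\Sigma$ differ by an element of a
plane $\Pi_\theta=\{(v,\theta v):v\in\R^2\}$. In the component with ratio
$\lambda\in\{1/2,1/4\}$ we have
\[
\xi_j-\xi_\infty=\beta(\lambda)\lambda^j,\qquad
\eta_j-\eta_\infty=\beta(\lambda/2)(\lambda/2)^j,\qquad
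\beta(\lambda)=\frac{2-\lambda}{1-\lambda}.
\]
For $1\le l\le\infty$, the quotients
$2^j(\eta_j-\eta_{j+l})/(\xi_j-\xi_{j+l})$ in the two components are thus
\[
\frac79\,(1+2^{-l})\qquad\text{and}\qquad
\frac{45}{49}\cdot\frac{1-8^{-l}}{1-4^{-l}} .
\]
They equal $7/6$ and $15/14$ for $l=1$, and $35/36$ and $27/28$ for $l=2$.
For $l\ge3$, the first is at most $7/8$ and the second is at least $45/49$.
They are never equal, which proves the claim. Moreover $0\notin\Sigma$,
because the first component of $\xi_j$ is $3\cdot2^{-j}-2$.

Suppose that $\EE W(X,Y)\to0$ along a sequence of cascades of length $N$. The
martingales $(X_i,Y_i)_{0\le i\le N}$ are then bounded in $\Leb^2$. Along a
subsequence, the weights converge to numbers $\theta_i$ and the martingales
converge in law. By uniform integrability the limit $(Z_i)$ is a martingale.
Almost surely, $Z_0=0$, $Z_N\in\Sigma$ and $Z_i-Z_{i-1}\in\Pi_{\theta_i}$.

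If $Z_i\in\Sigma$ almost surely, the claim shows that $Z_i$ is the only point
of $\Sigma$ in $Z_{i-1}+\Pi_{\theta_i}$. So $Z_i$ is a function of $Z_{i-1}$,
and the martingale property gives $Z_i=Z_{i-1}$. Backward induction yields
$0=Z_0\in\Sigma$, a contradiction.
\end{proof}

% ---------------------------------

\subsection{Necessary Condition for an Energy Below the Classical Infimum}
\label{ssec:osc}

Theorem~\ref{thm:main} gives $\lim_{\alpha\to1}m_\alpha\le m_1$. When the
inequality is strict, the exponentially small scales of
Lemma~\ref{lem:realize} cannot be avoided. Let $\Var\in[0,\infty]$ denote the
essential total variation.

\begin{proposition}
\label{prop:osc}
Let $n=1$ and $\delta>0$. There are $\gamma>0$ and $\alpha_0<1$ such that, for
$\alpha_0<\alpha<1$, every $u\in E$ with $\LL_\alpha(u)\le m_1-\delta$
satisfies $\Var\dot u\ge e^{\gamma/(1-\alpha)}$.
\end{proposition}

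\begin{proof}
Otherwise there are $\alpha_k\to1$ and $u_k\in E$ with
$\LL_{\alpha_k}(u_k)\le m_1-\delta$ and $\Var\dot u_k\le e^{1/(k\eps_k)}$. By
\eqref{eq:coercive} we may assume that $u_k\wto u\in E$. The extension $f_k$
of $\dot u_k$ by zero has variation at most $Ce^{1/(k\eps_k)}$. For each
$\theta<1$, therefore,
\[
\|P_{j(\theta)}f_k-f_k\|_1\le2^{-j(\theta)}\Var f_k
\le2C\big(\theta e^{1/k}\big)^{1/\eps_k}\longrightarrow0 .
\]
By \eqref{eq:compare2} and dominated convergence,
$D^{\alpha_k}u_k-\dot u_k\to0$ in $\Leb^1$. Let $w_k$ be given by
Proposition~\ref{prop:tools}(b) for $u_k-u$. Along a subsequence,
$(\dot u_k,D^{\alpha_k}u_k)$ and $(\dot u+\dot w_k,\dot u+\dot w_k)$ generate
the same Young measure. Proposition~\ref{prop:tools}(a) gives
\[
\liminf_k\LL_{\alpha_k}(u_k)\ge\lim_k\LL_1(u+w_k)\ge m_1,
\]
a contradiction.
\end{proof}

A function that is piecewise affine on $N$ equal subintervals has
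$\Var\dot u\le CN\|\dot u\|_1$. So a Ritz method based on such functions
cannot reach the level $m_1-\delta$ unless $N$ is exponentially large in
$1/(1-\alpha)$.

% ---------------------------------

\section{An Illustrative Example}
\label{sec:ex}

Let $n=d=1$, $p=4$, $\Omega=(0,1)$ and $E=\{u\in\Sob^{1,4}:u(0)=0\}$. Let
$D^\alpha$ be the left Caputo derivative. We compare the Lagrangians
\[
W_1(\xi,\eta)=(\xi^2-1)^2+3(2\xi-\eta)^2,\qquad
W_2(\xi,\eta)=(\xi^2-1)^2+3(\xi-2\eta)^2 .
\]
Neither is jointly convex. Both satisfy $\partial_\xi^2W\ge2$ and
$\partial_\eta^2W\ge6$, so both problems have minimizers for every
$\alpha<1$. For $\alpha=1$ both reduce to the strictly convex functional
$\int_0^1(1+\dot u^2+\dot u^4)\,dt$. Its only minimizer is $u=0$, and
$m_1=1$.

Each Lagrangian has the form $w(\xi)+H(\xi,\eta)$, with $w(\xi)=(\xi^2-1)^2$
and $H$ a quadratic form. If $\Delta$ has mean zero, then
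$\EE H(F+\Delta,F+\theta\Delta)=H(1,1)F^2+H(1,\theta)\EE\Delta^2$. Put
$\sigma=\min_{0\le\theta\le1}H(1,\theta)$. Theorem~\ref{thm:scalar} gives
\[
\ov W(F)=(w+\sigma\xi^2)^{**}(F)+\big(H(1,1)-\sigma\big)F^2,
\]
where $**$ denotes the convex envelope. We have $\sigma=3$ for $W_1$ and
$\sigma=0$ for $W_2$. Hence
\[
\ov{W_1}(F)=1+F^2+F^4,\qquad \ov{W_2}(F)=(F^2-1)_+^2+3F^2 .
\]
By Theorem~\ref{thm:main}, the first problem converges to the classical one.
For the second,
\[
\lim_{\alpha\to1}m_\alpha=0,\qquad\text{although}\qquad m_1=1 .
\]

Let $u_\alpha$ minimize the second problem, and put $f=\dot u_\alpha$. Since
$m_\alpha\to0$, we have $|f|\to1$ and $f-2D^\alpha u_\alpha\to0$ in
$\Leb^2(0,1)$. By \eqref{eq:compare2} and boundedness in $\Leb^4$, also
$f-2T_\eps f\to0$ in $\Leb^2$. Fix $\theta\in(1/2,1)$. By \eqref{eq:T}, the
operator $T_\eps$ commutes with $P_{j(\theta)}$, and its eigenvalues on the
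range of $P_{j(\theta)}$ are at least $\theta$. Thus
\[
\|P_{j(\theta)}f\|_2\le\frac{\|2T_\eps f-f\|_2}{2\theta-1}\longrightarrow0 .
\]
On a dyadic interval of generation $j(\theta)$ where $u_\alpha$ is monotone,
$|P_{j(\theta)}f|$ and $|f|$ have the same integral. So these intervals form
a vanishing proportion of the $2^{j(\theta)}\ge\frac12\theta^{-1/\eps}$
intervals of that generation. As $\theta>1/2$ is arbitrary, every minimizer
has at least
\[
\big(2-o(1)\big)^{1/(1-\alpha)}
\]
local extrema as $\alpha\to1$, whereas the classical minimizer is constant.

% ---------------------------------

\end{document}
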